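# Any Curve Can Appear in Linear Interpolation — Hidden Biases and the Limits of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss and error along the segment from initialization to the trained network are often read as a summary of an optimization problem. For networks whose only bias is in the last layer, Wang, Wang, Zhou and Ge proved that these curves begin with a plateau and, in a simplified model, that the error then decreases monotonically. We show that hidden biases remove all restrictions on shape, outside arbitrarily short intervals at the two ends. For ReLU networks of any depth at least three, a continuous pair of curves can be approximated if and only if the loss is at least $\log 2$ times the error. The curves arise on a balanced dataset, between every small initialization and every global minimizer of the loss with small weight decay. With $\log 4$ in place of $\log 2$, they arise even in linear networks of depth at least five, where gradient flow from a small Gaussian initialization provably produces them. Both depth thresholds are optimal.

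## 1 Introduction

Much of our intuition about neural loss landscapes comes from one-dimensional slices. The best known slice joins the initialization to the trained network. Goodfellow et al. (2015) found that the loss decreases along it, and took this as a sign that training is easy. On harder datasets, Frankle (2020) found a long plateau instead. Wang et al. (2023) explained the plateau by a mismatch of degrees. At position $\alpha$ on the segment, the weights of an $r$-layer network contribute at order $\alpha^r$, while the last-layer bias contributes at order $\alpha$.

Their theory allows a bias only in the last layer. Their experiments show similar curves with biases in all layers, so the restriction might seem technical. Can the theory be extended to give a plateau followed by a monotone descent for these networks too?

In this paper we show that it cannot. With hidden biases, the curves can be essentially anything. The error can swing between almost $0$ and almost $1$ any number of times, and it can do so while the loss decreases. This happens even when gradient flow provably solves the task.

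### 1.1 Our results

Our first result (Section 3) determines which curves occur for ReLU networks.

**Claim 1 (informal).** *Take any loss curve and error curve such that the loss is at least $\log 2$ times the error. For ReLU networks of any depth $r\ge3$, there is a balanced dataset on which the segment from any small initialization to any global minimizer approximately follows these curves.*

The formal statement is Theorem 1. The inequality is necessary, because a misclassified sample has loss at least $\log2$. Depth three and a bias in a middle layer are also necessary (Proposition 1).

To see the mechanism, start from the zero initialization. Relative to the weights, the bias of layer $h$ is multiplied by $\alpha^{1-h}$. Weight decay spreads any offset in the learned function over all layers. As $\alpha$ decreases, the share held by the second layer is amplified and switches neurons off one at a time. Each input determines the values of $\alpha$ at which its neurons switch, which is enough to draw any curve.

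One may suspect that such minimizers are hard to find. Our second result (Section 4) shows that irregular curves do not imply this.

**Claim 2 (informal).** *If the loss curve is at least $\log4$ times the error curve, the pair also arises when gradient flow trains a linear network of depth $r\ge5$ on a logistic regression problem. At depth at most four, a well-trained linear network has a nearly monotone error curve.*

Theorems 2, 3 and 4 make this precise.

### 1.2 Related works

**Monotonic linear interpolation.** Lucas et al. (2021) gave sufficient conditions for a monotone loss, and observed violations with large learning rates, Adam and batch normalization. Vlaar and Frankle (2022) found empirically that the shape of the curve does not predict test accuracy. The closest work is Wang et al. (2023). Their Theorem 1 gives the plateau and their Theorem 3 gives monotonicity. Their Appendix A separates shape from hardness using two functions that are not network losses, one with a convex curve and one with a bump. Gusev et al. (2026) proved that accuracy can be non-monotone along the training trajectory, which is a different path.

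**Patterns in loss surfaces.** Following experiments of Skorokhodov and Burtsev (2019), Czarnecki et al. (2019) proved that every pattern appears, up to an additive constant, on some slice of the loss of a large network. They also use biases as the moving coordinates. Their result holds for any dataset, but they choose the slice. We choose the dataset, and the slice is then dictated by initialization and training.

**Weight decay and linear networks.** We use the balancedness identities of Arora et al. (2018) and Du et al. (2018). Ziyin et al. (2022) studied minimizers of linear networks with weight decay. The comparison between the norm of a ReLU network and that of its local linear piece follows Jacot (2023). Our convergence proof adapts the conserved-imbalance method of Min et al. (2023) to pyramidal widths, as used by Nguyen and Mondelli (2020).

## 2 Preliminaries

**Network and objective:** An $r$-layer network with parameters $\theta=(V_h,b_h)_{h=1}^r$ computes
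$$a_1(x)=V_1x+b_1,\qquad a_h(x)=V_h\sigma(a_{h-1}(x))+b_h,\qquad f_\theta=a_r .$$
Here $\sigma$ is ReLU or the identity. Layer $h$ has width $n_h$, and $n_r=k$ is the number of classes. A dataset is a finite multiset of labeled inputs. It is *balanced* if all labels are equally frequent. A sample is correct if its label has the strictly largest logit. We write $L$ for the average cross-entropy and $L_\lambda=L+\frac\lambda2\|\theta\|^2$, where the norm includes all weights and biases.

**Linear interpolation:** Given $\theta^{(0)}$ and $\theta$, let $\gamma_{\rm loss}(\alpha)$ and $\gamma_{\rm error}(\alpha)$ be $L$ and the training error at $(1-\alpha)\theta^{(0)}+\alpha\theta$. A *target* is a pair of continuous functions $\ell:[0,1]\to[0,\infty)$ and $\psi:[0,1]\to[0,1]$. For $\epsilon\in(0,1/4)$, we say that $(\theta^{(0)},\theta)$ *$\epsilon$-traces* the target if
$$|\gamma_{\rm loss}-\ell|\le\epsilon\ \text{ and }\ |\gamma_{\rm error}-\psi|\le\epsilon\ \text{ on }[\epsilon,1-\epsilon],\qquad \gamma_{\rm loss}(1),\ \gamma_{\rm error}(1)\le\epsilon .$$
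The last condition says that training succeeded.

**Notations:** Let $I=[\epsilon,1-\epsilon]$ and $J=I\cup\{1\}$. Let $H\subset\mathbb R^k$ be the vectors with zero sum, and let $P:\mathbb R^k\to H$ be the orthogonal projection. Our datasets use $H\cong\mathbb R^{k-1}$ as the input space. The softmax of $z$ is $\pi(z)$. For matrices, $\|\cdot\|$ is the spectral norm.

## 3 Arbitrary shapes for loss and error interpolations

**Theorem 1.** *Consider ReLU networks of depth $r\ge3$ and a target with $\ell\ge\psi\log2$. For every $\epsilon$ there is a number of classes $k$ with the following property. For any hidden widths $n_1,\dots,n_{r-1}\ge k$, there are a balanced dataset in the unit ball and $\lambda_0,\delta_0>0$ such that $(\theta^{(0)},\theta)$ $\epsilon$-traces the target whenever*

1. *$\|\theta^{(0)}\|\le\delta_0$, and*
2. *$\theta$ is a global minimizer of $L_\lambda$ for some $\lambda\in(0,\lambda_0]$.*

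Any plateau that the target does not ask for is thus confined to $[0,\epsilon]$. Our minimizers have large weights, a regime in which the plateau guaranteed by Wang et al. is also short. The real contrast is with monotonicity, which holds for every network without middle-layer biases.

**Proposition 1.** *Suppose $\theta^{(0)}=0$ and $b_2=\dots=b_{r-1}=0$, which is automatic when $r=2$. Then for $0<\alpha\le\alpha'\le1$,*
$$\gamma_{\rm error}(\alpha')\le\gamma_{\rm error}(\alpha)+\gamma_{\rm error}(1).$$

*Proof.* By homogeneity, $f_{\alpha\theta}=\alpha^r\big(f_\theta+(\alpha^{1-r}-1)b_r\big)$. After division by $\alpha^r$, every margin is affine in $\alpha^{1-r}$. A sample that is correct at $\alpha$ and at $1$ is therefore correct at $\alpha'$. ∎

The proof of Theorem 1 is in Appendix C. It has three main ideas.

**Forcing linearity on the data.** Label frequencies follow an affine teacher $F(x)=s^rx+s^2p$ with $s$ large. A few extra inputs of tiny total weight force every minimum-norm fit to be a minimum-norm *linear* network for $F$. In that network, the second-layer bias contributes about $p$ to the logits, and later biases contribute almost nothing.

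**Forcing the position of the kinks.** The teacher's logits lie in a cone with orthogonal generators $v_i$, and come close to every generator. Orthogonal nonnegative vectors have disjoint supports. Hence, in the limit, every minimizer assigns separate neurons to separate generators. With $p=-\sum_iv_i$, an input with final logits $\sum_it_iv_i$ has interpolated logits close to
$$\alpha^r\sum_i\big(t_i-(1/\alpha-1)\big)_+\,v_i .$$

**Drawing the curves.** We choose $v_i\in\{\pm1\}^k$ so that every three classes see every sign pattern many times. The $t_i$ can then make the margin between a label and one rival class approximate any continuous function, while all other classes stay far behind. Margins just below zero produce error at the least possible loss, $\log2$. A small fraction of the inputs supplies the remaining loss.

## 4 Training dynamics for creating an arbitrary curve

We now take $\sigma$ to be the identity. The network is then a parametrization of logistic regression, and we can follow training to its end.

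**Theorem 2.** *Consider linear networks of depth $r\ge5$ and a target with $\ell\ge\psi\log4$. For every $\epsilon$ there is a balanced $k$-class dataset, with $k$ distinct inputs in the unit ball, with the following property. For any hidden widths at least $k$, there are $\eta_0,\delta_0>0$ such that $(\theta^{(0)},\theta)$ $\epsilon$-traces the target whenever*

1. *$\|\theta^{(0)}\|\le\delta_0$, and*
2. *$\theta$ is a critical point of $L_\lambda$ for some $\lambda>0$, with $L(\theta)\le\inf L+\eta_0$.*

**Optimization:** The biases start at zero, and the entries of $V_h$ are independent $\mathcal N(0,\delta^2/n_{h-1})$ variables. We run gradient flow on $L_\lambda$.

**Theorem 3.** *In the setting of Theorem 2, suppose $n_h\ge Cr^2n_{h+1}$ for $1\le h<r$, where $C$ is a large absolute constant. For every sufficiently small $\delta>0$ there is $\lambda_0>0$ such that the following holds with probability at least $0.99$. For every $\lambda\in(0,\lambda_0]$, gradient flow converges to a point $\theta$, and $(\theta^{(0)},\theta)$ $\epsilon$-traces the target.*

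Both theorems are proved in Appendix D. A linear network has no kinks, so the mechanism is different. Let $c_h$ be the contribution of $b_h$ to the centered logits. Then
$$Pf_{\alpha\theta}(x)=\alpha^r\Big(Pf_\theta(x)+\sum_{h=2}^r(\alpha^{1-h}-1)c_h\Big).\tag{1}$$
We choose the teacher so that weight decay gives $c_2$ and $c_3$ prescribed values outside two spare classes. Each rival class then follows a parabola in $1/\alpha$, and many narrow parabolas together draw the target.

### 4.1 Monotonicity for shallow linear networks

Narrow parabolas require a large $c_3$. At a local minimizer, however, every bias after the first has norm at most one. This keeps $c_3$ bounded up to depth four.

**Theorem 4.** *Consider any dataset and a linear network of depth $r\le4$ with hidden widths at least $k$. Let $\theta$ be a local minimizer of $L_\lambda$ with $\lambda>0$, and let $\theta^{(0)}=0$. Then for $0<\alpha\le\alpha'\le1$,*
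$$\gamma_{\rm error}(\alpha')\le\gamma_{\rm error}(\alpha)+2e^{3/\alpha^3}L(\theta).$$

Global minimizers with small $\lambda$ satisfy condition 2 of Theorem 2. So at depth at most four, the conclusion of that theorem can hold for all $\epsilon$ only if $\psi$ is non-increasing.

## 5 Conclusion

With hidden biases, successful training places no restriction on the interior of the interpolation curves beyond the inequality between loss and error. An explanation of the regular curves seen in practice must therefore use properties of the data.

Our datasets are built for the purpose. They have many classes, small inputs and an arbitrarily small fraction of noisy labels, and the ReLU dataset depends on the widths. We rely on weight decay, and we analyze gradient flow only for linear networks. It would be interesting to know what happens with two classes or without weight decay.

## References

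- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- W. Czarnecki, S. Osindero, R. Pascanu, M. Jaderberg. A deep neural network's loss surface contains every low-dimensional pattern. arXiv:1912.07559, 2019.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.
- J. Frankle. Revisiting "Qualitatively characterizing neural network optimization problems". arXiv:2012.06898, 2020.
- I. Goodfellow, O. Vinyals, A. Saxe. Qualitatively characterizing neural network optimization problems. ICLR, 2015.
- Y. Gusev, E. Golikov, D. Yarotsky. The accuracy well: nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. ICLR, 2023.
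- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- J. Lucas, J. Bae, M. Zhang, S. Fort, R. Zemel, R. Grosse. Analyzing monotonic linear interpolation in neural network loss landscapes. arXiv:2104.11044, 2021.
- H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. ICML, 2023.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- O. Rothaus. On "bent" functions. *J. Combin. Theory A* 20, 1976.
- I. Skorokhodov, M. Burtsev. Loss landscape sightseeing with multi-point optimization. NeurIPS workshop, 2019.
- T. Vlaar, J. Frankle. What can linear interpolation of neural network loss landscapes tell us? ICML, 2022.
- X. Wang, A. N. Wang, M. Zhou, R. Ge. Plateau in monotonic linear interpolation — a "biased" view of loss landscape for deep networks. ICLR, 2023. arXiv:2210.01019.
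- L. Ziyin, B. Li, X. Meng. Exact solutions of a deep linear network. NeurIPS, 2022.

## A How weight decay distributes the bias

All networks in this appendix are linear. Define
$$U_h=PV_r\cdots V_{h+1},\qquad K_h=U_hU_h^\top,\qquad c_h=U_hb_h,$$
with $U_r=P$. Then $Pf_\theta(x)=U_0x+\sum_hc_h$. We say that $\theta$ *represents* $(W,c)$ if $U_0=W$ and $\sum_hc_h=c$.

Write $a_h(x)=A_hx+a_h(0)$, with $a_0(x)=x$. Call $\theta$ *stationary* if there are $\Gamma$ and $g$ such that, for all $h$,
$$V_h=U_h^\top\big(\Gamma A_{h-1}^\top+g\,a_{h-1}(0)^\top\big),\qquad b_h=U_h^\top g.\tag{2}$$
The right sides are the gradients of $\langle\Gamma,U_0\rangle+\langle g,\sum_hc_h\rangle$. Since $L$ depends only on $U_0$ and $\sum_hc_h$, every critical point of $L_\lambda$ with $\lambda>0$ is stationary. A minimum-norm representation of $(W,c)$ with $W$ invertible is also stationary, by Lagrange multipliers. The constraint is regular because $U_1$ is onto $H$.

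Multiply (2) for $V_{h+1}$ on the left by $V_{h+1}^\top$, and substitute $A_h=V_hA_{h-1}$ and $a_h(0)=V_ha_{h-1}(0)+b_h$. This gives
$$V_{h+1}^\top V_{h+1}=V_hV_h^\top+b_hb_h^\top\qquad(1\le h<r).\tag{3}$$

**Lemma 1 (Structure).** *Let $\theta$ be a stationary representation of $(W,c)$ with $W$ invertible. Then*

1. *$V_h=U_h^\top K_h^{-1}U_{h-1}$, $\ b_h=U_h^\top K_h^{-1}c_h$, and $a_h(x)=U_h^\top K_h^{-1}\big(Wx+c-\sum_{j>h}c_j\big)$;*
2. *$c_h=K_hg$ and $g=\big(\sum_{h=1}^rK_h\big)^{-1}c$;*
3. *$\sum_h\|b_h\|^2\le\|W\|^{2/r}\|W^{-1}c\|^2$ and $\|V_h\|^2\le\|W\|^{2/r}\big(1+\|W^{-1}c\|^2\big)$.*

*Proof.* Each $U_h$ is onto, so $K_h$ is invertible. By (2), the columns of $V_h$ and the vectors $b_h$ and $a_h(x)$ lie in the range of $U_h^\top$. On that range $U_h^\top K_h^{-1}U_h$ is the identity, which gives part 1. Part 2 follows from $b_h=U_h^\top g$.

For part 3, take a unit vector $x_0$ and set $x_h=V_hx_{h-1}$. By (3),
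$$\|x_h\|^2=\langle x_{h-1},V_h^\top x_h\rangle\le\|x_{h-1}\|\,\|x_{h+1}\|.$$
The ratios $\|x_h\|/\|x_{h-1}\|$ are therefore non-decreasing. Since $x_r=Wx_0$, we get $\|V_1\|^r\le\|W\|$. Also $WW^\top\preceq\|V_1\|^2K_1$, so
$$\sum_h\|b_h\|^2=c^\top\Big(\sum_{h=1}^rK_h\Big)^{-1}c\le c^\top K_1^{-1}c\le\|V_1\|^2\|W^{-1}c\|^2 .$$
Finally, (3) gives $\|V_{h+1}\|^2\le\|V_h\|^2+\|b_h\|^2$. ∎

**Lemma 2 (Scaling limit).** *Fix a positive definite operator $M$ on $H$. Take any sequence of stationary representations of $(s^rM^{r/2},c)$, of any widths, with $s\to\infty$ and $c/s^r\to0$. Then $\hat K_h:=s^{-2(r-h)}K_h\to M^{r-h}$.*

*Proof.* By Lemma 1(1), restricting hidden layer $h$ to the range of $U_h^\top$ does not change the $K_h$. So we may assume that all hidden widths are $k-1$. By Lemma 1(3), $V_h/s$ is bounded and $b_h/s\to0$. By (3), any subsequential limit $(\bar V_h)$ of $(V_h/s)$ satisfies $\bar V_{h+1}^\top\bar V_{h+1}=\bar V_h\bar V_h^\top$, and $\bar V_r$ has range in $H$. Hence the limits of $\hat K_h$ satisfy $\bar K_h=\bar K_{r-1}^{\,r-h}$. As $\bar K_0=M^r$, we have $\bar K_{r-1}=M$. ∎

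## B From target curves to datasets

Fix a small $\nu>0$. The constants in $O(\nu)$ depend only on $\max\ell$, and we choose $\nu$ so that the final $O(\nu)$ errors are at most $\epsilon$.

**Datasets.** Call $z\in H$ *rational* if $\pi(z)$ is a rational vector. Such points are dense. Take an affine bijection $F:H\to H$, a finite set $Z$ of rational points, and positive rational weights $w_z$ with sum one. These define a dataset in which the sample $(F^{-1}z,j)$ has frequency $w_z\pi_j(z)$.

Let $L^*$ be the weighted average of the entropies of the $\pi(z)$. By Gibbs' inequality, $L\ge L^*$. Equality holds exactly when $Pf_\theta(F^{-1}z)=z$ for all $z\in Z$, in which case we say that $\theta$ *fits* $Z$.

**Patterns.** A *pattern* is a tuple $q=(q_1,\dots,q_m)$ of continuous functions on $J$. The function $q_j$ will be the logit of a rival class minus the logit of the label. Set
$$\Lambda_q=\log\Big(1+\sum_je^{q_j}\Big),\qquad\mu_q=\max_jq_j,\qquad\operatorname{noise}(q)=m\sum_je^{q_j(1)}\big(1+\max_J|q_j|\big).$$
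The empty pattern has $\Lambda=0$ and $\mu=-\infty$. A family of patterns is *$\kappa$-rich* if, for every continuous $G:I\to\mathbb R$, it contains patterns of arbitrarily small noise with
$$G<\mu_q\quad\text{and}\quad\log\sum_je^{q_j}<G+\kappa\qquad\text{on }I.$$

**Lemma 3 (Mixing).** *Suppose $\kappa\le\log3$ and $\psi\log(1+e^\kappa)\le\ell+\nu$. Every $\kappa$-rich family contains a finite list of patterns of noise at most $\nu^2$ that has the following property for some $\rho\in(0,\nu]$.*

**(M)** *For all $\alpha\in I$, the mean of $\Lambda_q(\alpha)$ over the list is $\ell(\alpha)+O(\nu)$. The fraction of the list with $\mu_q(\alpha)>\rho$ and the fraction with $\mu_q(\alpha)\ge-\rho$ are both $\psi(\alpha)+O(\nu)$.*

*Proof.* Take an integer $n\ge1/\nu$. For $1\le i\le n$, choose a pattern $q^i$ for the function $G_i=\min\{0,n^2(\psi-i/n)\}$. Choose $\rho\in(0,\nu]$ smaller than every $\min_I(\mu_{q^i}-G_i)$.

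We always have $\Lambda_{q^i}\le\log(1+e^\kappa)$. If $i\le n\psi(\alpha)$, then $\mu_{q^i}(\alpha)>\rho$. If $i\ge n\psi(\alpha)+1$, then $\mu_{q^i}(\alpha)<\kappa-n<-\rho$ and $\Lambda_{q^i}(\alpha)\le3e^{-n}$. At most one $i$ is in neither case. This proves the claim about fractions, and shows that
$$\ell_1:=\frac1n\sum_{i=1}^n\Lambda_{q^i}\le\ell+O(\nu).$$
Now add a pattern $q^0$ for $G_0=n(\ell-\ell_1)_+$. It satisfies $G_0\le\Lambda_{q^0}\le G_0+\log4$. The fractions change by $O(\nu)$, and the mean loss becomes $\frac n{n+1}\max(\ell,\ell_1)+O(\nu)=\ell+O(\nu)$. ∎

**Designs.** A *design* gives each class $y$ a set $\mathcal R_y$ of other classes, its rivals, and a pattern $q_y=(q_{y,j})_{j\in\mathcal R_y}$ of noise at most $\nu$. We require that the list $(q_y)_y$ satisfies (M), and that
$$\sum_{y:\,j\in\mathcal R_y}e^{q_{y,j}(1)}\le\nu\qquad\text{for every class }j.\tag{4}$$
Let $R\ge1$ satisfy $kR^2e^{-R}\le\nu$. Vectors $\zeta_1,\dots,\zeta_k\in\mathbb R^k$ *match* the design at $\alpha\in J$ if, for all $j\ne y$,
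$$|\zeta_{y,j}-\zeta_{y,y}-q_{y,j}(\alpha)|<\rho\ \ \text{ if }j\in\mathcal R_y,\qquad -R^2<\zeta_{y,j}-\zeta_{y,y}<-R\ \ \text{ otherwise}.$$
If continuous paths match throughout the compact set $J$, then so do all uniformly close paths.

**Lemma 4 (Balancing).** *Suppose the rational points $z_1,\dots,z_k$ match a design at $1$. Let $\Pi$ be the matrix with columns $\pi(z_y)$. Then the weights $w=\Pi^{-1}\mathbf 1/k$ are positive and define a balanced dataset.*

*If the logits of a network at the $k$ inputs match the design at $\alpha\in I$, its loss and error are $\ell(\alpha)+O(\nu)$ and $\psi(\alpha)+O(\nu)$. If they match at $1$, both are $O(\nu)$.*

*Proof.* For $j\ne y$, the entry $\Pi_{jy}$ is at most $e^{\rho+q_{y,j}(1)}$ if $j\in\mathcal R_y$, and at most $e^{-R}$ otherwise. By the noise bound and (4), all off-diagonal column sums and row sums are $O(\nu)$. The columns of $\Pi$ sum to one, so $\|\Pi-\mathrm{Id}\|_{\infty\to\infty}=O(\nu)$. Thus $\Pi$ is invertible and $kw_y=1+O(\nu)$. The weights are rational and sum to one, and the label frequencies are $\Pi w=\mathbf 1/k$.

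With logits $\zeta_y$, the average loss at input $y$ is
$$\log\sum_je^{\zeta_{y,j}-\zeta_{y,y}}-\sum_{j\ne y}\Pi_{jy}(\zeta_{y,j}-\zeta_{y,y}).$$
The first term is within $\rho+ke^{-R}$ of $\Lambda_{q_y}(\alpha)$. The second has absolute value at most $e^\rho\operatorname{noise}(q_y)+kR^2e^{-R}=O(\nu)$. The error at this input is $1-O(\nu)$ if $\mu_{q_y}(\alpha)>\rho$, and $O(\nu)$ if $\mu_{q_y}(\alpha)<-\rho$.

For $\alpha\in I$, average over $y$ and apply (M). For $\alpha=1$, use $\Lambda_{q_y}(1)\le\nu$ and $\mu_{q_y}(1)\le\log\nu<-\rho$. ∎

## C Proof for ReLU networks

We state three lemmas, deduce Theorem 1, and prove the lemmas in Section C.1. Write $\tau=1/\alpha-1$.

**Lemma 5 (Kinks).** *Consider the patterns consisting of a single function $q(\alpha)=2\alpha^r\sum_i\pm(t_i-\tau)_+$, where the sum is finite and $t_i>0$. This family is $\kappa$-rich for every $\kappa>0$.*

**Lemma 6 (Sign patterns).** *If $k$ is a power of $4$, then $H$ has an orthogonal basis of vectors $v_i\in\{\pm1\}^k$ with the following property. For distinct classes $y,y',y''$, each of the eight values of $(v_i(y),v_i(y'),v_i(y''))$ occurs for at least $(k-4\sqrt k)/8-1$ indices $i$.*

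For this basis, let $\mathcal C=\{\sum_it_iv_i:t_i\ge0\}$ and define
$$\Big[\sum_it_iv_i\Big]_+=\sum_i(t_i)_+v_i,\qquad p=-\sum_iv_i,\qquad\Phi_\alpha(z)=\alpha^r[z+\tau p]_+ .$$
Let $S$ be a simplex whose vertices are $0$ and a positive multiple of each $v_i$. An *$\eta$-cluster* at a vertex is a set of $k\,2^{n_1+\dots+n_{r-1}}$ points within distance $\eta$ of it, any $k$ of which are affinely independent.

**Lemma 7 (Rigidity).** *Fix $r\ge3$, hidden widths at least $k$, the simplex $S$, and $\xi>0$. There is $\eta\in(0,1]$ with the following property. Let $Z$ be a finite subset of the interior of $\mathcal C$ that lies within distance $\eta$ of $S$ and contains an $\eta$-cluster at every vertex. Let $F(x)=s^rx+s^2p$, with $s$ large enough depending on $Z$. Then some ReLU network fits $Z$, and every such network $\theta$ of minimum norm satisfies*
$$\|f_{\alpha\theta}(F^{-1}z)-\Phi_\alpha(z)\|\le\xi\qquad(z\in Z,\ \alpha\in J).$$

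**Proof of Theorem 1.**

*The design.* Apply Lemmas 3 and 5 with $\kappa=\nu$, which is allowed because $\log(1+e^\nu)\le\log2+\nu$. Let $k$ be a large power of $4$. Divide the resulting patterns among the classes as evenly as possible, so that (M) still holds. Pair up the classes, and make the partner $y'$ of $y$ its only rival. Then (4) holds, so this is a design.

*The main points.* For each $y$, define $z_y=\sum_it_iv_i$ according to the signs $(v_i(y),v_i(y'))$:

- Put the knots $t_i$ of the positive terms of $q_y$ at distinct indices with signs $(-,+)$.
- Put the knots of its negative terms at distinct indices with signs $(+,-)$.
- Put $t_i=T$ at every index with signs $(+,+)$, and $t_i=0$ at all remaining indices.

Lemma 6 provides enough indices when $k$ is large. By construction, $\Phi_\alpha(z_y)_{y'}-\Phi_\alpha(z_y)_y=q_y(\alpha)$.

For $j\notin\{y,y'\}$, let $N_j\ge1$ be the number of indices with signs $(+,+,-)$ at $(y,y',j)$. As $T\to\infty$,
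$$\Phi_\alpha(z_y)_j-\Phi_\alpha(z_y)_y=-2\alpha^rN_jT+O(1).$$
So for large $T$ and $R=T^{2/3}$, the vectors $\Phi_\alpha(z_y)$ match the design throughout $J$. Move each $z_y$ to a nearby rational point in the interior of $\mathcal C$, keeping this property. Note that $\Phi_1(z_y)=z_y$. Choose $\xi\le1$ so that perturbations of size $2\xi$ preserve matching, and choose $S$ to contain every $z_y$.

*The dataset.* Take $\eta$ from Lemma 7. Let $Z$ consist of the $z_y$ and an $\eta$-cluster of rational interior points of $\mathcal C$ at each vertex. Give the cluster points equal weights with a small rational total $\omega$, and let $\bar\pi$ be their mean softmax. Give the $z_y$ the weights $\Pi^{-1}(\mathbf 1/k-\omega\bar\pi)$. For small $\omega$ all weights are positive, and the dataset is balanced.

The vectors within distance $2$ of some $\Phi_\alpha(z)$, with $z\in Z$ and $\alpha\in J$, form a bounded set. Take $\omega$ so small that, for logits in this set, the loss and error differ by at most $\nu$ from those in Lemma 4. Finally, take $s$ large enough for Lemma 7 and for the inputs $s^{-r}(z-s^2p)$ to lie in the unit ball.

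*The minimizers.* Let $\mathcal M$ be the compact set of minimum-norm networks that fit $Z$, and let $\theta^*\in\mathcal M$. A global minimizer $\theta$ of $L_\lambda$ satisfies $L_\lambda(\theta)\le L^*+\frac\lambda2\|\theta^*\|^2$. Hence $\|\theta\|\le\|\theta^*\|$, and $L(\theta)\to L^*$ as $\lambda\to0$. By compactness, all global minimizers approach $\mathcal M$.

So for small $\lambda_0$ and $\delta_0$, the interpolated logits at $F^{-1}z$ are within $2\xi$ of $\Phi_\alpha(z)$, for all $z\in Z$ and $\alpha\in J$. Lemma 4 completes the proof. ∎

### C.1 Proof of lemmas

**Proof of Lemma 5.** Every compactly supported, continuous, piecewise linear function on $[0,\infty)$ with integer slopes is a sum $\sum_i\pm(t_i-\tau)_+$, with repeated terms allowed. Such functions uniformly approximate any compactly supported continuous function: round its values on a grid of spacing $d$ to multiples of $d$, and interpolate.

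Hence the functions $q$ are dense in the continuous functions on $J$. Approximate to within less than $\kappa/2$ the function that equals $G+\kappa/2$ on $I$ and $-B$ at $1$. The noise tends to zero as $B\to\infty$. ∎

**Proof of Lemma 6.** We use a bent function (Rothaus, 1976). Identify the classes with $\mathbb F_2^{2m}$, and let $Q(i)=i_1i_2+\dots+i_{2m-1}i_{2m}$. Put $v_i(y)=(-1)^{i\cdot y+Q(i)}$. The vectors with $i\ne0$ are signed characters, so they form an orthogonal basis of $H$.

In the following sums we include $i=0$. The sum $\sum_iv_i(y)$ factors into $m$ sums equal to $\pm2$, so it is $\pm\sqrt k$. Also $\sum_iv_i(y)v_i(y')=0$ for $y\ne y'$, and $v_i(y)v_i(y')v_i(y'')=v_i(y+y'+y'')$. Expanding the count
$$\frac18\sum_i(1\pm v_i(y))(1\pm v_i(y'))(1\pm v_i(y''))$$
therefore gives at least $(k-4\sqrt k)/8$. Removing $i=0$ costs at most one. ∎

**Proof of Lemma 7.** Consider stationary linear representations of $(s^r\,\mathrm{Id},s^2p)$. Since $r\ge3$, Lemma 2 gives $\hat K_h\to\mathrm{Id}$ as $s\to\infty$. By Lemma 1(2),
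$$c_h=s^{4-2h}\hat K_h\Big(\sum_{j=1}^rs^{2-2j}\hat K_j\Big)^{-1}p,\qquad\text{so}\quad c_2\to p\quad\text{and}\quad c_h\to0\ \ (h\ge3).\tag{5}$$

*Step 1: a ReLU network attains the linear optimum.* Let $\theta^*$ be a minimum-norm linear representation. Orthogonal changes of basis in the hidden layers preserve its norm and its function. We may thus assume that each isometry $U_h^\top K_h^{-1/2}$, for $1\le h<r$, sends the $v_i/\sqrt k$ to distinct coordinate vectors.

By Lemma 1(1), $a_h(F^{-1}z)$ is then nonnegative whenever $\hat K_h^{-1/2}(z-\sum_{j>h}c_j)\in\mathcal C$. By (5), this vector tends to $z-p$ for $h=1$ and to $z$ for $h\ge2$. For $z\in Z$, both limits are interior points of $\mathcal C$. So for large $s$, the ReLU network with parameters $\theta^*$ acts linearly on the data and fits $Z$.

*Step 2: every minimum-norm fit is a linear optimum.* Let $\theta$ be a minimum-norm ReLU network that fits $Z$, and fix a cluster. By pigeonhole, $k$ of its inputs activate the same set of neurons. Form $\theta'$ by setting to zero the bias and all incoming and outgoing weights of each inactive neuron.

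The linear network $\theta'$ agrees with the ReLU network $\theta$ at these $k$ affinely independent inputs, so it represents $F$. Therefore
$$\|\theta^*\|\le\|\theta'\|\le\|\theta\|\le\|\theta^*\|,$$
which forces $\theta=\theta'$. Thus $\theta$, read as a linear network, is a minimum-norm representation and hence stationary. Moreover, its hidden values are all nonnegative at some point of each cluster.

*Step 3: the interpolated logits.* Suppose no $\eta$ works. Then there is a sequence of violations $(\theta,z,\alpha)$ with $\eta\to0$ and $s\to\infty$, to which Steps 1 and 2 apply. Put $E_h=s^{r-h}U_h^\top K_h^{-1}$, so that $E_h^\top E_h=\hat K_h^{-1}$.

Pass to a subsequence along which $\alpha$ converges, $z$ converges to a point of $S$, and each $E_h$ converges to an isometry $O_h$. Here $O_r$ is the inclusion of $H$. By Lemma 1(1),
$$V_h/s=E_h\hat K_{h-1}E_{h-1}^\top\to O_hO_{h-1}^\top .$$

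Step 2, Lemma 1(1) and (5) give, at every vertex $u$ of $S$,
$$O_1(u-p)\ge0\qquad\text{and}\qquad O_hu\ge0\quad(2\le h<r).$$
By convexity, the first inequality holds on all of $S$. By the second, the vectors $O_hv_i$ are nonnegative. They are also orthogonal, so their supports are disjoint. Consequently $\sigma(O_hu)=O_h[u]_+$ for all $u\in H$ and $2\le h<r$.

Let $Y_h$ be the layer-$h$ preactivation of the ReLU network $\alpha\theta$ at $F^{-1}z$, multiplied by $s^{r-h}\alpha^{-h}$. Then
$$Y_1=E_1\Big(z-\sum_{j>1}c_j\Big),\qquad Y_h=(V_h/s)\,\sigma(Y_{h-1})+\alpha^{1-h}E_hc_h .$$
In the limit we obtain, in turn, $Y_1=O_1(z-p)\ge0$, then $Y_2=O_2(z+\tau p)$, and then $Y_h=O_h[z+\tau p]_+$ for $h\ge3$. The output $\alpha^rY_r$ therefore tends to $\Phi_\alpha(z)$, a contradiction. ∎

## D Proof for linear networks

### D.1 Interpolation at critical points

**Lemma 8 (Parabolas).** *Consider the patterns whose functions have the form*
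$$q_j(\alpha)=\alpha^r\big(d_j+(\alpha^{-1}-1)p_j+(\alpha^{-2}-1)p'_j\big).$$
*This family is $(\log3)$-rich.*

*Proof.* These functions are exactly the products of $\alpha^{r-2}$ with a quadratic in $\alpha$. Extend $G$ continuously to $[0,1]$. For a large $N$ and each $\alpha_j=j/N\in[\epsilon/2,1-\epsilon/2]$, set
$$q_j(\alpha)=(\alpha/\alpha_j)^{r-2}\Big(G(\alpha_j)+\tfrac13-(N\alpha-j)^2\Big).$$
On $J$ we have $q_j\le C_1-(N\alpha-j)^2/C_1$ and $|q_j|\le C_1N^2$, with $C_1$ independent of $N$. Since $N-j\ge\epsilon N/2$, the noise tends to zero.

When $|N\alpha-j|$ is bounded, $q_j(\alpha)=G(\alpha)+\frac13-(N\alpha-j)^2+o(1)$ uniformly. The nearest grid point gives $\mu_q\ge G+\frac1{12}-o(1)$ on $I$. Using the Gaussian bound above for the distant terms, we also get
$$\sum_je^{q_j(\alpha)}\le e^{G(\alpha)+1/3}\sum_{j\in\mathbb Z}e^{-(N\alpha-j)^2}+o(1).$$
By Poisson summation, the last sum is at most $\sqrt\pi\sum_{n\in\mathbb Z}e^{-\pi^2n^2}<1.8$. Finally, $1.8\,e^{1/3}<3$. ∎

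**Lemma 9 (Prescribing two biases).** *Let $r\ge5$, let $M$ be positive definite on $H$, and let $u,p\in H$. For large $s$ there is $c=O(s^4)$ such that all stationary representations of $(s^rM^{r/2},c)$, of any widths, have the same $c_1,\dots,c_r$. As $s\to\infty$, these satisfy*
$$c_2=s^2u+p,\qquad c_3\to M^{-1}u,\qquad c_h\to0\quad(h\ge4).$$

*Proof.* Substitute Lemma 1 into (3), and cancel $U_h^\top$ and $U_h$. This gives $K_{h+1}^{-1}-K_h^{-1}K_{h-1}K_h^{-1}=gg^\top$. Put
$$t=s^{-2},\qquad\hat c=c/s^r,\qquad\hat g=s^{r-2}g=\Big(\sum_{j=1}^rt^{j-1}\hat K_j\Big)^{-1}\hat c .$$
The equations become
$$\hat K_{h+1}^{-1}-\hat K_h^{-1}\hat K_{h-1}\hat K_h^{-1}=t^{h-1}\hat g\hat g^\top\quad(1\le h<r),\qquad\hat K_0=M^r,\quad\hat K_r=\mathrm{Id}.\tag{6}$$
At $(t,\hat c)=(0,0)$ the right side vanishes identically, and $\hat K_h=M^{r-h}$ is a solution.

We check that this solution is nondegenerate. The left side of (6) is the gradient of $\Psi=\sum_{h=1}^r\operatorname{tr}(\hat K_h^{-1}\hat K_{h-1})$. Take symmetric $X_h$ with $X_0=X_r=0$, and consider the curve $\hat K_h=M^{(r-h)/2}e^{\xi X_h}M^{(r-h)/2}$. Along it,
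$$\Psi=\sum_h\operatorname{tr}\big(e^{-\xi X_h}M^{1/2}e^{\xi X_{h-1}}M^{1/2}\big),\qquad\frac{d^2\Psi}{d\xi^2}\Big|_{\xi=0}=\sum_h\|X_hM^{1/2}-M^{1/2}X_{h-1}\|_F^2 .$$
The last sum vanishes only if every $X_h=0$, so the Hessian is positive definite.

By the implicit function theorem, (6) has a locally unique solution $\hat K(t,\hat c)$, which is smooth near $(0,0)$. By Lemma 2, every stationary representation gives this solution once $(t,\hat c)$ is small.

Now $c_2=s^{r-2}\hat K_2\hat g$. The smooth map $(t,\hat c)\mapsto\hat K_2\hat g$ vanishes when $\hat c=0$, and its derivative in $\hat c$ at the origin is $M^{-1}$. The required value $s^{2-r}(s^2u+p)$ tends to zero because $r\ge5$. By the implicit function theorem again, it is attained at some $\hat c=O(s^{4-r})$. The remaining limits follow from $c_h=s^{4-2h}\hat K_h\hat K_2^{-1}c_2$. ∎

**Proof of Theorem 2.**

*The design.* Apply Lemmas 3 and 8 with $\kappa=\log3$. For a pattern with $m$ functions, form a block of $m$ *rival* classes and $m\lfloor1/\nu\rfloor$ *plain* classes. Each plain class in the block receives this pattern and these rivals. Take copies of the blocks so that every pattern has the same number of plain classes, and add two spare classes $j_1,j_2$. Rival and spare classes receive the empty pattern.

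The classes that are not plain form an $O(\nu)$ fraction, so (M) holds. Condition (4) holds because $m\lfloor1/\nu\rfloor e^{q_j(1)}\le\operatorname{noise}(q)/\nu\le\nu$.

*The teacher.* Define $p,p'\in H$ as follows. On a rival class $j$ they equal the coefficients $p_j,p'_j$ of its function. On plain classes they vanish. On the two spare classes each takes a common value that makes its sum zero. Let $u=e_{j_1}-e_{j_2}$, so that $u\perp p'$ and $\|u\|^2=2$. Define $M$ by
$$M^{-1}=\big(\mathrm{Id}-\tfrac12uu^\top\big)+\tfrac12(u+p')(u+p')^\top .$$
The first term is the projection orthogonal to $u$, and the second is positive on $u$. So $M$ is positive definite, and $M^{-1}u=u+p'$. Let $W=s^rM^{r/2}$, take $c$ from Lemma 9, and set $F(x)=Wx+c$.

*The dataset.* Let $z_y$ be the projection onto $H$ of the vector with entry $0$ at $y$, entry $d_j$ at each $j\in\mathcal R_y$, and entry $-s^3$ elsewhere. Consider any stationary representation $\theta$ of $(W,c)$.

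By (1) and Lemma 9, logit $j$ minus logit $y$ of $f_{\alpha\theta}(F^{-1}z_y)$ tends to $q_{y,j}(\alpha)$ for $j\in\mathcal R_y$, uniformly on $J$. For the other $j\ne y$, it is $-\alpha^rs^3+O(s^2)$. Hence for large $s$ and $R=s^2$, these logits match the design throughout $J$. The inputs have norm $O(s^{4-r})$, which is less than $1$ for large $s$.

Fix such an $s$. Perturb the $z_y$ slightly to make them rational and affinely independent, and use the weights of Lemma 4.

*The critical points.* Write $L(\theta)=\mathcal L(U_0,\sum_hc_h)$. The inputs form an affine basis, and each carries every label with positive frequency. So $\mathcal L$ is coercive and has a positive definite Hessian. Its unique minimizer is $(W,c)$, and $\inf L=L^*$.

Take any sequence of critical points, for any values $\lambda>0$, with $L\to L^*$. The affine maps they represent tend to $(W,c)$, so the sequence is bounded by Lemma 1(3). Along a convergent subsequence, the multipliers $\Gamma=K_1^{-1}U_1V_1$ and $g=K_1^{-1}U_1b_1$ converge too. The limit is thus a stationary representation of $(W,c)$.

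It follows that, for small $\eta_0$ and $\delta_0$, the interpolated logits match the design throughout $J$. Lemma 4 completes the proof. ∎

### D.2 Training dynamics

We use two published results.

- For $m\le n$, the $m$ singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- A bounded gradient flow trajectory of a real analytic function converges to a critical point (Łojasiewicz, 1984).

**Proof of Theorem 3.**

*Initialization.* Let $P_0$ be the projection onto the orthogonal complement of the range of $V_1^{(0)}$. That range has dimension at most $k-1$. Apply the Gaussian bound with $t=4\sqrt m$ to each of
$$V_2^{(0)}P_0,\quad V_2^{(0)},\quad\dots,\quad V_r^{(0)} .$$
The widths grow geometrically toward the first hidden layer, so the failure probabilities sum to less than $0.005$. Outside these failures, and for large $C$, all squared singular values lie in $\delta^2[1-\frac1{4r},1+\frac1{4r}]$.

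For small $\delta$, we also have $\|\theta^{(0)}\|\le\delta_0$ with probability above $0.995$. So there is a compact set $\mathcal E$ of initializations, of probability at least $0.99$, on which both conclusions hold.

*The flow with $\lambda=0$.* This flow exists for all time, because $\|\theta^{(t)}-\theta^{(0)}\|^2\le tL(\theta^{(0)})$. The gradient of $L$ has the form of the right side of (2), so the computation behind (3) shows that the flow conserves
$$D_h=V_{h+1}^\top V_{h+1}-V_hV_h^\top-b_hb_h^\top .$$

Let $m_h$ be the smallest eigenvalue of $V_hV_h^\top$ at a given time. For unit $x$ in the $n_2$-dimensional row space of $V_2^{(0)}P_0$,
$$\|V_2x\|^2\ge x^\top D_1x\ge\delta^2\big(1-\tfrac1{4r}\big).$$
By the min-max principle, $m_2\ge\delta^2(1-\frac1{4r})$. For $h\ge2$ and unit $x$ in the row space of $V_{h+1}^{(0)}$,
$$\|V_{h+1}x\|^2\ge m_h+x^\top D_hx\ge m_h-\tfrac{\delta^2}{2r}.$$
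Thus $m_{h+1}\ge m_h-\frac{\delta^2}{2r}$, and so $m_h\ge\delta^2/2$ for all $h\ge2$ at all times.

This gives $K_1\succeq(\delta^2/2)^{r-1}\mathrm{Id}$. Keeping only the gradient of the first layer, we obtain
$$\dot L\le-(\delta^2/2)^{r-1}\|\nabla\mathcal L\|_F^2 .$$
Since $\mathcal L$ is strongly convex on each sublevel set, $L\to L^*$ exponentially fast, uniformly on $\mathcal E$. Choose a time $T$ at which $L\le L^*+\eta_0/2$ for all initializations in $\mathcal E$.

*The flow with $\lambda>0$.* Solutions depend continuously on $\lambda$ and on the initialization. So there is $\lambda_0>0$ such that $L_\lambda(\theta^{(T)})\le L^*+\eta_0$ for all $\lambda\le\lambda_0$ and all initializations in $\mathcal E$. The function $L_\lambda$ is analytic and coercive, and it decreases along the flow. The flow therefore converges to a critical point with $L\le L^*+\eta_0$, and Theorem 2 applies. ∎

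### D.3 Depth at most four

**Lemma 10 (Bias bound).** *At a local minimizer of $L_\lambda$, with $\lambda>0$, for a linear network with hidden widths at least $k$, we have $\|b_h\|\le1$ for all $h\ge2$.*

*Proof.* Identities (2) and (3) hold for any dataset. By (2), the vector $b_{h-1}$ and the columns of $V_{h-1}$ lie in the range of $U_{h-1}^\top$, which has dimension at most $k-1$. Take a unit vector $e$ orthogonal to this range. Then $e^\top a_{h-1}(x)=0$ for all $x$, and $V_he=0$ by (3).

Assume $b_h\ne0$, and let $\bar b=b_h/\|b_h\|$. Replace $(b_{h-1},V_h,b_h)$ by
$$(b_{h-1}+te,\quad V_h+t\,\bar b\,e^\top,\quad b_h-t^2\bar b).$$
The function is unchanged, and $\|\theta\|^2$ changes by $2t^2(1-\|b_h\|)+t^4$. Local minimality forces $\|b_h\|\le1$. ∎

**Proof of Theorem 4.** Set $c_h=0$ for $h>r$. Lemma 10 gives $\|c_4\|\le1$, and also $\|c_3\|\le1$ when $r\le3$. When $r=4$, identity (3) and $b_2=V_3^\top b_3$ give
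$$\|c_3\|^2\le\|V_4b_3\|^2=\|b_2\|^2+\|b_3\|^4\le2 .$$

Fix a sample with label $y$, and a class $j\ne y$. Let $m=f_\theta(x)_y-f_\theta(x)_j$ and $\Delta_h=c_{h,y}-c_{h,j}$. Then $|\Delta_3|\le2$ and $|\Delta_4|\le\sqrt2$. By (1), for $\beta>1$ the margin at the interpolation point $1/\beta$ has the sign of
$$\phi(\beta)=\frac m{\beta-1}+\Delta_2+(\beta+1)\Delta_3+(\beta^2+\beta+1)\Delta_4 .$$
Differentiating gives
$$(\beta-1)^2\phi'(\beta)\le-m+3(\beta-1)^2(\beta+2)<-m+3\beta^3 .$$
So $\phi$ is decreasing on $(1,1/\alpha]$ whenever $m\ge3/\alpha^3$.

Hence a sample whose final margins are all at least $3/\alpha^3$, and which is correct at $\alpha$, is also correct at $\alpha'$. A sample with a smaller final margin has loss at least $\log(1+e^{-3/\alpha^3})\ge\frac12e^{-3/\alpha^3}$. By Markov's inequality, such samples form a fraction at most $2e^{3/\alpha^3}L(\theta)$. ∎
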